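# Almost Isometry of Augmentation Component Analysis: A Short Proof via One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning seeks embeddings whose distances reflect how similar two samples are. Han, Ye and Zhan proved such a guarantee for Augmentation Component Analysis (ACA): an optimal $k$-dimensional encoder preserves squared posterior distances up to an error of $2\sigma_{k+1}^2/d_{\min}$. Their proof takes a description of all optimal encoders from the Eckart–Young–Mirsky theorem and then expands the distances in singular vectors. We give a self-contained proof that needs neither step. For a given pair of samples, we add one vector to the $k$ directions used by the encoder. On the resulting subspace, a single comparison shows that the residual has rank at most one, and both bounds follow with their original constants. The same lemma gives the companion theorem for natural data, whose printed statement needs a choice of axes that we make explicit.

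## 1 Introduction

Contrastive methods train an encoder to bring augmented views of the same sample together. Their losses do not mention any distance between different samples, so it takes an argument to say what embedding distances mean. Han et al. (2023) supplied one for their ACA-PC loss. Their main theorem says that the distance between two embedded views is almost the distance between the posterior distributions of the samples that could have produced them.

The existing proof first solves the whole optimization problem. It rewrites the loss as a low-rank approximation error and quotes the Eckart–Young–Mirsky theorem, including its equality case, to obtain the form of every minimizer. It then expands both distances in singular vectors and estimates the tail of the expansion.

We observe that the theorem concerns only one pair of views at a time, and that a pair is described by a single vector $z$. The $k$ coordinates of the encoder and the vector $z$ fit in a subspace of dimension $k+1$. An optimal encoder is also optimal within that subspace, where the problem is much easier because only one direction has to be discarded. Expanding one square solves it.

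Our contributions are:

- We prove the main theorem of Han et al. (their Theorem 4.2) for every minimizer and every $k$, with no assumption on rank or spectral gap. Appendices B and C contain the entire proof.
- We derive their theorem for natural data (their Theorem 4.3) from the same lemma, in a form that is valid in every orthonormal coordinate system of the embedding space.
- We give an example with three views. It shows that the constants in both theorems are sharp, and that the printed form of the second theorem depends on the coordinates.

## 2 Related Work

**Spectral Explanations of Contrastive Learning.** HaoChen et al. (2021) introduced the rewriting of a contrastive loss as a matrix factorization error, which Han et al. (2023) adapted to ACA. Both papers identify the minimizers through the Eckart–Young–Mirsky theorem. Chen and Li (2026) use that theorem, together with Ky Fan's principle and a spectral gap, to compare learned inner products with diffusion similarities. We keep the rewriting and verify it below, but our proof of the main theorem does not identify the minimizers.

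**Diffusion Distances.** Expanding a distance between distributions in eigenvectors and truncating the sum is the method of diffusion maps (Coifman and Lafon, 2006). Lindenbaum et al. (2015) prove a two-sided truncation bound by a calculation close to that of Han et al. These results start from an embedding given by eigenvectors, whereas we start from the optimality of the encoder.

**Low-Rank Approximation.** The optimality of the truncated singular value decomposition is due to Eckart and Young (1936) and Mirsky (1960). The shortest proof we know for the Frobenius norm applies Weyl's inequality to each singular value of the residual and sums the results; see Shiozaki (2026). Gu (2014, Theorem 3.4) uses this argument to bound the spectral norm of the residual, and his is the closest earlier result to our inequality (4). Another route classifies the critical points of the factorized objective; see Chi et al. (2018). Our proof uses neither a sum over the spectrum nor derivatives.

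Its ingredients are classical. Restricting an approximation problem to a subspace is the Rayleigh–Ritz idea, used for example in Gu (2014, Theorem 3.5). The dimension count comes from the Courant–Fischer theorem (Horn and Johnson, 2013). Finding the nearest singular matrix is the easiest case of the Eckart–Young problem, and we prove what we need of it. The step we have not seen elsewhere is to choose the subspace according to the pair being compared, so that this easiest case suffices.

## 3 Notations

We work in the setting of Han et al. (2023). The set $\bar{\mathcal X}$ of natural samples has $N$ elements and carries the uniform distribution. Augmenting $\bar x$ produces the view $x$ with probability $p(x\mid\bar x)$. The set $\mathcal X$ of possible views has finite size $L>N$. Put

$$
d_x=\sum_{\bar x}p(x\mid\bar x)>0,\qquad d_{\min}=\min_x d_x .
$$

The marginal distribution of a view is $p_{\mathcal A}(x)=d_x/N$, and the posterior is $p_{\mathcal A}(\bar x\mid x)=p(x\mid\bar x)/d_x$.

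Define $\hat A\in\mathbb R^{N\times L}$ and the positive semidefinite matrix $M\in\mathbb R^{L\times L}$ by

$$
\hat A_{\bar x,x}=\frac{p(x\mid\bar x)}{\sqrt{d_x}},\qquad M=\hat A^\top\hat A .
$$

The singular values of $\hat A$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>N$. Thus the eigenvalues of $M$ are $\sigma_1^2,\dots,\sigma_L^2$.

An encoder $f:\mathcal X\to\mathbb R^k$ is recorded by the matrix $F\in\mathbb R^{L\times k}$ whose row $x$ is $\sqrt{d_x}\,f(x)^\top$. The encoder class is *universal* if it contains every map $\mathcal X\to\mathbb R^k$, so that $F$ ranges over all of $\mathbb R^{L\times k}$.

We write $e_x$ and $e_{\bar x}$ for standard basis vectors and $\delta$ for the Kronecker delta. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $\|a\|_K^2=a^\top Ka$.

## 4 Almost Isometry via One Extra Dimension

The ACA-PC loss is

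$$
\mathcal L(f)=-2\,\mathbb E_{\bar x}\,\mathbb E_{x,x'\sim p(\cdot\mid\bar x)}\big[f(x)^\top f(x')\big]
+N\,\mathbb E_{x,x'\sim p_{\mathcal A}}\big[(f(x)^\top f(x'))^2\big],
\tag{1}
$$

where $x$ and $x'$ are drawn independently from the indicated distribution. Writing out the expectations (Appendix C) gives

$$
N\mathcal L(f)=\|M-FF^\top\|_{\mathrm F}^2-\|M\|_{\mathrm F}^2 .
\tag{2}
$$

We first study the residual $R=M-FF^\top$ of a minimizer, and then apply the result to augmented and natural data.

### 4.1 The Residual on a Small Subspace

Consider a $(k+1)$-dimensional subspace that contains the columns of $F$, and let $\mu$ be the least value of $s^\top Ms$ on its unit sphere. On this subspace we can achieve an error of Frobenius norm $\mu$ by discarding the weakest direction. On the other hand, $F$ misses some direction $u$ entirely, and that direction alone contributes an error of at least $\mu$. So an optimal $F$ can make no other error on the subspace.

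**Lemma 4.1 (One extra dimension).** *Let $F$ minimize $\|M-FF^\top\|_{\mathrm F}$ over $\mathbb R^{L\times k}$, and let $R=M-FF^\top$.*

*(a) Let $S\subseteq\mathbb R^L$ be a subspace of dimension $k+1$ that contains the columns of $F$. Let $u\in S$ be a unit vector with $F^\top u=0$, and let $\mu=\min\{s^\top Ms: s\in S,\ \|s\|=1\}$. Then*

$$
z^\top Rz=\mu\,(u^\top z)^2\qquad\text{for all }z\in S.
\tag{3}
$$

*(b) For all $z\in\mathbb R^L$,*

$$
0\le z^\top Rz\le\sigma_{k+1}^2\|z\|^2 .
\tag{4}
$$

The proof is in Appendix B.

### 4.2 Distances between Augmented Data

The posterior distance between two views is defined by

$$
\mathrm d_{\rm post}^2(x_1,x_2)=\sum_{\bar x}\big(p_{\mathcal A}(\bar x\mid x_1)-p_{\mathcal A}(\bar x\mid x_2)\big)^2 .
$$

**Theorem 4.2 (Posterior distances; Han et al., 2023).** *Let $f$ be any minimizer of $\mathcal L$ over a universal encoder class. For all $x_1,x_2\in\mathcal X$,*

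$$
\mathrm d_{\rm post}^2(x_1,x_2)-\frac{2\sigma_{k+1}^2}{d_{\min}}(1-\delta_{x_1x_2})
\;\le\;\|f(x_1)-f(x_2)\|^2\;\le\;\mathrm d_{\rm post}^2(x_1,x_2).
$$

Appendix C proves this by putting $z=e_{x_1}/\sqrt{d_{x_1}}-e_{x_2}/\sqrt{d_{x_2}}$ in (4). The gap between the two squared distances is exactly $z^\top Rz$, so the single formula (3) accounts for both its sign and its size.

### 4.3 Distances between Natural Data

ACA represents a natural sample by the mean embedding of its views, $g(\bar x)=\mathbb E_{x\sim p(\cdot\mid\bar x)}f(x)$. The distance to be preserved is now the weighted augmentation distance,

$$
\mathrm d_{\text{w-aug}}^2(\bar x_1,\bar x_2)=\frac1N\sum_x\frac{\big(p(x\mid\bar x_1)-p(x\mid\bar x_2)\big)^2}{p_{\mathcal A}(x)} .
$$

Han et al. measure differences of $g$ with the fixed matrix $\Sigma_k^{-2}$, where $\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Rotating the output of $f$ preserves the loss but can change this measurement. We therefore use a matrix that rotates with the encoder,

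$$
C=F^\top F=N\,\mathbb E_{x\sim p_{\mathcal A}}\big[f(x)f(x)^\top\big],
$$

and write $C^+$ for its pseudoinverse.

**Theorem 4.3 (Weighted augmentation distances; after Han et al., 2023).** *Let $f$ be any minimizer of $\mathcal L$ over a universal encoder class. For all $\bar x_1,\bar x_2\in\bar{\mathcal X}$,*

$$
\mathrm d_{\text{w-aug}}^2(\bar x_1,\bar x_2)-2\sigma_{k+1}^2(1-\delta_{\bar x_1\bar x_2})
\;\le\;\|g(\bar x_1)-g(\bar x_2)\|_{C^+}^2\;\le\;\mathrm d_{\text{w-aug}}^2(\bar x_1,\bar x_2).
$$

*Moreover, the eigenvalues of $C$ are $\sigma_1^2,\dots,\sigma_k^2$.*

The proof is in Appendix D. Suppose $\sigma_k>0$, as is needed to define $\Sigma_k^{-2}$, and take ordered orthonormal eigenvectors of $C$ as the axes of $\mathbb R^k$. Then $C^+=\Sigma_k^{-2}$, and we recover the inequality printed by Han et al. In other axes that inequality can fail, as the next section shows.

## 5 A Pilot Example

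Take two natural samples and three views $x_1,x_2,x_3$, with

$$
p(\cdot\mid\bar x_1)=(\tfrac12,\tfrac12,0),\qquad p(\cdot\mid\bar x_2)=(0,\tfrac12,\tfrac12).
$$

Then $(d_x)_x=(\frac12,1,\frac12)$, and the three posteriors are $(1,0)$, $(\frac12,\frac12)$ and $(0,1)$. We have

$$
\hat A\hat A^\top=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(1,\tfrac12,0).
$$

The distances we need are $\mathrm d_{\rm post}^2(x_1,x_3)=2$ and $\mathrm d_{\text{w-aug}}^2(\bar x_1,\bar x_2)=1$.

First, let $k=1$. By Appendix D, an optimal $F$ is parallel to the leading eigenvector of $M$, which is $(\sqrt{d_x})_x$. Hence $f$ and $g$ are constant. Since $2\sigma_2^2/d_{\min}=2$ and $2\sigma_2^2=1$, the lower bounds of both theorems hold with equality for these pairs. Neither factor $2$ can be reduced.

Second, let $k=2$ and let $f(x)$ be the posterior vector of $x$. Then $F=\hat A^\top$ and $R=0$, so $f$ is a minimizer. It has $g(\bar x_1)-g(\bar x_2)=(\frac12,-\frac12)$. Since $\sigma_3=0$, the two bounds require the squared length of this vector to be exactly $1$. The matrix $C^+$ gives $1$, while $\Sigma_2^{-2}=\operatorname{diag}(1,2)$ gives $\frac34$. So the choice of axes in Section 4.3 cannot be omitted. Theorem 4.2 is unaffected, because Euclidean distance is invariant under rotation.

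## 6 Conclusion

The almost isometry of ACA can be proved one pair of views at a time. Adding the vector of that pair to the span of the encoder leaves only one direction to discard, and one comparison then determines the distortion. The argument needs no formula for the optimal encoder and no separate treatment of repeated singular values. Like the original theorem, it concerns the population loss on a finite set of views.

## Appendix A. Further Discussion

**Facts used without proof.** Appendices B and C rely on three facts of basic linear algebra:

- An orthonormal change of basis preserves the Frobenius norm.
- A system of $k$ homogeneous linear equations in $k+1$ unknowns has a nonzero solution.
- A real symmetric matrix has an orthonormal eigenbasis. In particular, its least eigenvalue is the minimum of its quadratic form on the unit sphere, and a positive semidefinite matrix of rank at most $k$ equals $HH^\top$ for some $H$ with $k$ columns.

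**Inexact minimizers.** Optimality enters the proof of Lemma 4.1(a) only through the inequality $\|E\|_{\mathrm F}^2\le\mu^2$. Suppose $\mathcal L(f)$ is within $\varepsilon$ of its minimum over all encoders, and put $\eta=\sqrt{N\varepsilon}$. By (2), that inequality becomes $\|E\|_{\mathrm F}^2\le\mu^2+\eta^2$. Then (5) gives $\|E-\mu uu^\top\|_{\mathrm F}\le\eta$, and (4) becomes

$$
-\eta\|z\|^2\le z^\top Rz\le(\sigma_{k+1}^2+\eta)\|z\|^2 .
$$

For $k\ge L$ this follows directly from $\|R\|_{\mathrm F}\le\eta$. Each bound of Theorem 4.2 therefore weakens by at most $2\eta/d_{\min}$. A slightly better upper estimate for $z^\top Rz$ follows from Gu (2014, Theorem 3.4).

## Appendix B. Proof of Lemma 4.1

**(a)** Choose an orthonormal basis of $\mathbb R^L$ whose first $k+1$ vectors span $S$, and identify $S$ with $\mathbb R^{k+1}$. In this basis,

$$
M=\begin{pmatrix}B&*\\ *&*\end{pmatrix},\qquad F=\begin{pmatrix}G\\0\end{pmatrix},\qquad G\in\mathbb R^{(k+1)\times k},
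$$

and $\mu\ge0$ is the least eigenvalue of $B$. Changing $G$ affects only the upper left block $E=B-GG^\top$ of $R$. Hence $G$ minimizes $\|B-GG^\top\|_{\mathrm F}$.

Let $v$ be a unit vector with $Bv=\mu v$. The matrix $B-\mu vv^\top$ is positive semidefinite and singular, so it equals $HH^\top$ for some $H\in\mathbb R^{(k+1)\times k}$. Comparing $G$ with $H$ gives $\|E\|_{\mathrm F}^2\le\|\mu vv^\top\|_{\mathrm F}^2=\mu^2$.

Since $G^\top u=0$, we also have $u^\top Eu=u^\top Bu\ge\mu$. Therefore

$$
\|E-\mu uu^\top\|_{\mathrm F}^2=\|E\|_{\mathrm F}^2-2\mu\,u^\top Eu+\mu^2\le\mu^2-2\mu^2+\mu^2=0 .
\tag{5}
$$

So $E=\mu uu^\top$, which is (3).

**(b)** If $k\ge L$, then $FF^\top=M$ is attainable, so $R=0$. Otherwise, choose a subspace $S$ of dimension $k+1$ that contains $z$ and the columns of $F$. Given any $k$ vectors, $S$ contains a unit vector orthogonal to all of them. Applied to the columns of $F$, this supplies $u$. Applied to $k$ leading eigenvectors of $M$, it supplies a unit vector $s\in S$ with $s^\top Ms\le\sigma_{k+1}^2$. Thus $0\le\mu\le\sigma_{k+1}^2$, and (4) follows from (3) because $(u^\top z)^2\le\|z\|^2$. ∎

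## Appendix C. Proof of Theorem 4.2

We first verify (2). Since $p_{\mathcal A}(x)=d_x/N$ and $(FF^\top)_{xx'}=\sqrt{d_xd_{x'}}\,f(x)^\top f(x')$, definition (1) gives

$$
\begin{aligned}
N\mathcal L(f)&=\sum_{x,x'}\Big[-2\sum_{\bar x}p(x\mid\bar x)\,p(x'\mid\bar x)\,f(x)^\top f(x')+d_xd_{x'}\big(f(x)^\top f(x')\big)^2\Big]\\
&=\sum_{x,x'}\Big[-2M_{xx'}(FF^\top)_{xx'}+\big((FF^\top)_{xx'}\big)^2\Big]=\|M-FF^\top\|_{\mathrm F}^2-\|M\|_{\mathrm F}^2 .
\end{aligned}
$$

By universality, the matrix $F$ of a minimizer $f$ satisfies the hypothesis of Lemma 4.1.

Put $z=e_{x_1}/\sqrt{d_{x_1}}-e_{x_2}/\sqrt{d_{x_2}}$. From the definitions,

$$
\hat Az=p_{\mathcal A}(\cdot\mid x_1)-p_{\mathcal A}(\cdot\mid x_2),\qquad
F^\top z=f(x_1)-f(x_2),\qquad
\|z\|^2\le\frac{2(1-\delta_{x_1x_2})}{d_{\min}} .
$$

Hence

$$
z^\top Rz=\|\hat Az\|^2-\|F^\top z\|^2=\mathrm d_{\rm post}^2(x_1,x_2)-\|f(x_1)-f(x_2)\|^2,
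$$

and (4) gives both inequalities of the theorem. ∎

## Appendix D. Proof of Theorem 4.3

By (2), Lemma 4.1 applies to $F$. Let $T$ be the column space of $F$. The orthogonal projection onto $T$ is $P=FC^+F^\top$.

**The two inequalities.** Put $b=e_{\bar x_1}-e_{\bar x_2}$ and $y=\hat A^\top b$. From the definitions,

$$
\|y\|^2=\mathrm d_{\text{w-aug}}^2(\bar x_1,\bar x_2),\qquad F^\top y=g(\bar x_1)-g(\bar x_2),\qquad\|b\|^2=2(1-\delta_{\bar x_1\bar x_2}).
$$

With $r=y-Py$, it follows that

$$
\|g(\bar x_1)-g(\bar x_2)\|_{C^+}^2=y^\top Py=\|y\|^2-\|r\|^2 .
$$

This proves the upper bound. Since $F^\top r=0$, inequality (4) gives $\|\hat Ar\|^2=r^\top Rr\le\sigma_{k+1}^2\|r\|^2$. Therefore

$$
\|r\|^2=y^\top r=b^\top\hat Ar\le\sigma_{k+1}\|b\|\,\|r\| .
$$

So $\|r\|^2\le\sigma_{k+1}^2\|b\|^2$, which is the lower bound.

**The eigenvalues of $C$.** The matrices $C=F^\top F$ and $FF^\top$ have the same nonzero eigenvalues, with multiplicity. This settles the case $R=0$, so assume $R\ne0$, and hence $k<L$. Then $\dim T=k$. Indeed, if $\dim T<k$, then for every $z$ we could choose $S\ni z$ and take $u\in S$ orthogonal to both $T$ and $z$, and (3) would give $R=0$.

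For any unit vector $u\perp T$, apply (3) with $S=T+\mathbb Ru$. For every unit vector $t\in T$ we obtain

$$
t^\top Rt=0,\qquad u^\top Mu=u^\top Ru=\mu\le t^\top Mt .
$$

By (4), $R$ is positive semidefinite, so the first relation gives $Rt=0$. Thus $M$ agrees with $FF^\top$ on $T$, and both $T$ and $T^\perp$ are invariant under $M$. By the second relation, no eigenvalue of $M$ on $T^\perp$ exceeds any eigenvalue of $M$ on $T$. So $T$ is spanned by $k$ leading eigenvectors of $M$, and the eigenvalues of $FF^\top$ on $T$ are $\sigma_1^2,\dots,\sigma_k^2$. These are the eigenvalues of $C$. ∎
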